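# What Does Nesterov's Correction Do in a Shared Channel? A Sharp Variance Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Nesterovian and heavy-ball rules for congestion control and scheduling differ by one term, a gradient correction. We ask what this term does in steady state as the momentum $\beta$ tends to one. We answer for $N$ links sharing one non-fading unit-rate channel, with strongly concave utilities, bounded and conditionally independent arrivals, and positive optimal rates $\nu$. Let $\sigma^2$ be the total arrival variance and let the utility parameter $K$ tend to infinity. We treat the regimes $K^{-2/3}\ll1-\beta=O(K^{-1/2})$ and $K^{-1}\ll1-\beta\ll K^{-2/3}$.

In both, the Nesterovian rule keeps the differences between the links' states stochastically bounded if $(1-1/N)\sigma^2<2(1-\|\nu\|^2)$, and fails to do so if the inequality is reversed. The heavy-ball rule always fails. We find the exact leading constant of the queue imbalance in the first regime and of the utility gap in the second. Below the threshold, the latter is exactly $N$ times smaller for Nesterov's rule, at asymptotically equal queue lengths. For inelastic traffic at load $1-\epsilon$ with $1-\beta=o(\epsilon^2)$, the same threshold decides heavy-traffic optimality.

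**CCS Concepts:** Networks → Network performance analysis; Mathematics of computing → Queueing theory.

## 1. INTRODUCTION

Queue-length-based control uses backlogs as prices, so accurate prices require long queues. Momentum weakens this link. Liu, Eryilmaz, Shroff and Bentley [2] updated the scheduling weights by the heavy-ball method, and Liu [1] used Nesterov's method. Both rules shrink the queues by about the factor $1-\beta$, which motivates taking $1-\beta=O(K^{-1/2})$.

The utility and delay guarantees stated for the two rules have the same orders. They also agree to first order in the small-step theory of smooth stochastic optimization [3, 4]. Indeed, Nesterov's extra term shifts each weight update by a bounded amount, while the weights are of order $K$. Can it have any leading-order effect in steady state?

It can. The MaxWeight scheduler gives the dual function a kink, and the correction removes energy whenever the weights cross it. Large oscillations lose more energy per crossing but cross less often, and these two effects cancel exactly. The correction is therefore a brake of fixed power, which either overcomes the arrival noise or does not.

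Proving this raises two difficulties. Above the threshold there is no state-space collapse on which to base the usual drift method. Moreover, rounding the switching times to whole slots produces errors as large as the effect itself.

We work with the first test network of [1], allowing any number of links and unequal utilities. Our results are as follows.

- We locate a sharp threshold in the arrival variance for the links' weights and queues to stay together. It holds for every strength of the correction, in both regimes named in the abstract.
- For $K^{-2/3}\ll1-\beta=O(K^{-1/2})$, which includes the tuning tested in [1], we compute the limit of the scaled queue imbalance. The utility gap is $o(1/(K(1-\beta)))$.
- For $K^{-1}\ll1-\beta\ll K^{-2/3}$, the gap is of order exactly $1/(K(1-\beta))$, and we compute its constant.
- For inelastic traffic with $1-\beta=o(\epsilon^2)$, we compute the heavy-traffic limit of the mean total queue on both sides of the threshold.

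Section 2 reviews earlier work and Section 3 gives the model. Section 4 contains the main results and proofs, with one proposition deferred to the appendix. Section 5 treats inelastic traffic, Section 6 gives examples, and Section 7 concludes.

**Notation:** For a process $X$, we write $X^+$ for its value in the next slot and $\Delta X=X^+-X$. For $x\in\mathbb R^N$, $x_\perp$ is the projection orthogonal to $\mathbf 1$, and $\|x\|$ is the Euclidean norm. We put $y_+=\max(y,0)$. Positive constants $c,C$ may change from line to line and do not depend on $K$ or $\beta$. We write $x\ll y$ for $x/y\to0$, and $x\asymp y$ for $cy\le x\le Cy$.

## 2. RELATED WORK

**Momentum under noise:** Yuan, Ying and Sayed [3] showed that, for smooth objectives and small steps, both methods behave like stochastic gradient descent with the step divided by $1-\beta$. Chen, Ling and Giannakis [5] pointed out the resulting loss of accuracy in network allocation and proposed a learning scheme to avoid it. On quadratics, Gitman et al. [4] found that the stationary errors of the methods differ at second order in the step. Wang et al. [8] separate them in large-batch training.

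The view of the correction as Hessian-driven damping is due to Shi et al. [6]. Attouch, Maingé and Redont [7] related such damping to inelastic shocks in deterministic nonsmooth dynamics. We determine its exact balance against noise at the kinks of a scheduler.

**Heavy traffic:** Stolyar [9] proved heavy-traffic optimality of MaxWeight under resource pooling. Eryilmaz and Srikant [10] developed the steady-state drift method that we use. Singh and Stolyar [11] studied the unscaled queue differences. These results concern weights without memory, for which collapse holds at every noise level.

**Second-order feedback loops:** With two links, $\beta=1$ and no empty queues, the weight difference is the state of a second-order sigma-delta modulator. Bounds for such modulators are known for constant inputs [12] and suitably bounded deterministic inputs [13]. We know of no earlier sharp variance threshold for random inputs. Our energy, a squared backlog plus a dual function, follows Paganini's fluid analysis of second-order flow control [14]. Deciding tightness by the sign of a constant energy drift goes back to Lamperti [15].

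## 3. NETWORK MODEL AND PROBLEM FORMULATION

**Network model:** There are $N\ge2$ links. One link is served at unit rate in each slot, so the service vector $s[t]$ is a coordinate vector. Given integer arrivals $a[t]$, the queues obey
$$q^+=(q+a-s)_+=q+a-s+u.\tag{1}$$
The slot is *idle* if the served link is empty and receives no packet. Then $u=s$, and otherwise $u=0$.

**Utilities and arrivals:** Each utility $U_i$ is increasing and twice continuously differentiable on $[0,a^{\max}]$, with $U_i''<0$ and $a^{\max}>1$. Let $\nu$ maximize $\sum_iU_i(\nu_i)$ subject to $\sum_i\nu_i=1$. We assume all $\nu_i>0$, so that $U_i'(\nu_i)=p^*>0$ for every $i$. The demand at price $p\in\mathbb R$ is
$$\Lambda_i(p)=\arg\max_{0\le x\le a^{\max}}\{U_i(x)-px\}.$$
A source with target rate $x$ draws its arrivals from a law $\mu_i(x)$ on $\{0,\dots,A\}$ with mean $x$. We assume that $x\mapsto\mu_i(x)$ is Lipschitz in total variation. Given the past $\mathcal F_t$, the sources draw independently.

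**Steady state:** We write $\bar{\mathbb E}X$ for the limit of $n^{-1}\sum_{t<n}\mathbb EX[t]$, with corresponding probability $\bar{\mathbb P}$ and norm $\|\cdot\|_{L^2}$. To avoid assuming ergodicity, the limit is taken along any free ultrafilter. It equals the ordinary limit when that exists. We use its linearity, positivity and shift invariance, $\bar{\mathbb E}\Delta X=0$. Under $\bar{\mathbb P}$, time is counted from the averaged slot, and $O_P,o_P$ refer to $\bar{\mathbb P}$.

**Problem formulation:** We seek the asymptotics of the imbalance $q_\perp$, the idle fraction $\epsilon=\bar{\mathbb E}\|u\|$, and
$$\mathrm{Gap}=\sum_iU_i(\nu_i)-\sum_iU_i(\bar{\mathbb E}a_i).$$

## 4. THE EFFECT OF THE GRADIENT CORRECTION

### 4.1 The Algorithm

Fix a correction strength $\theta\ge0$. Taking $\theta=1$ gives the rule of [1], and $\theta=0$ gives that of [2].

**Algorithm 1.** Start with all queues, weights and past increments equal to zero. In slot $t$:

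1. Serve a link of largest weight $w_i[t]$, choosing the lowest index in a tie.
2. Draw $a_i[t]$ from $\mu_i(\lambda_i[t])$, where $\lambda_i[t]=\Lambda_i(w_i[t]/K)$.
3. Update the queues by (1), and set
$$w[t+1]=\Big(w[t]+\Delta q[t]+\beta\,\Delta w[t-1]+\theta\beta\big(\Delta q[t]-\Delta q[t-1]\big)\Big)_+.$$

Put $\gamma=1-\beta$, $\tau=1/\gamma$ and $V=\gamma K$. We always assume $\theta\gamma\le1$.

**Lemma 1.** *The projection in Step 3 is never active, $w\ge q$, and*
$$w^+=\beta w+q^++\theta\beta\,\Delta q.\tag{2}$$

*Proof.* Without projection, the difference of the two sides of (2) is constant in time and initially zero. Then $z=w-\theta q$ satisfies $z^+=\beta z+(1-\theta\gamma)q^+$, so $z\ge0$. Hence $w^+-q^+=\beta(z+\theta q^+)\ge0$. ∎

Arrivals to link $i$ stop when $w_i\ge KU_i'(0)$. So, for fixed parameters, the state is bounded.

### 4.2 Main Theoretical Results

Define
$$\sigma^2=\sum_i\operatorname{Var}\mu_i(\nu_i),\qquad S=1-\|\nu\|^2,\qquad \kappa=\frac{N-1}{2N}\,\sigma^2-\theta S.$$
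Here $\sigma^2>0$, since the arrivals are integers with means in $(0,1)$. We let $K\to\infty$ in one of two regimes.

- **Moderate momentum:** $K^{-2/3}\ll1-\beta=O(K^{-1/2})$. Equivalently, $V=O(\tau)$ and $\tau\ll V^2$.
- **Extreme momentum:** $K^{-1}\ll1-\beta\ll K^{-2/3}$. Equivalently, $V\to\infty$ and $V^2\ll\tau$.

**Theorem 1 (Variance threshold).** *In either regime, $\bar{\mathbb E}q_i=p^*V+O(\sqrt V)$ for every $i$. Moreover:*

1. *If $\kappa<0$, then $\|q_\perp\|+\|w_\perp\|=O_P(1)$.*
2. *If $\kappa>0$, then $\|q_\perp\|+\|w_\perp\|\to\infty$ in probability, and the fraction of slots in which the served link changes tends to zero.*

**Theorem 2 (Queue imbalance).** *Under moderate momentum,*
$$(1-\beta)\,\bar{\mathbb E}\|q_\perp\|^2\to\kappa_+\qquad\text{and}\qquad K(1-\beta)\,\mathrm{Gap}\to0.$$

**Theorem 3 (Utility gap).** *Under extreme momentum,*
$$K(1-\beta)\,\mathrm{Gap}\to\frac{\sigma^2}{2N}+\kappa_+=\max\Big\{\frac{\sigma^2}{2N},\ \frac{\sigma^2}{2}-\theta S\Big\}.$$

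### 4.3 Discussions

**1) Intuition:** Think of $w_\perp$ as the position of a particle in a conical well, and of $q_\perp$ as its velocity. Arrivals supply kinetic energy at rate $(N-1)\sigma^2/(2N)$. The correction makes the scheduler switch $\theta$ slots early. If the new queue exceeds the old one by $J$, this removes energy $\theta J$. Flow balance forces the sum of $J$ over switches to average $S$ per slot, whatever the amplitude. Thus $\kappa$ is the net heating rate of large oscillations. A surplus is dissipated by discounting in Theorem 2 and by idle slots in Theorem 3.

**2) Choosing the correction:** The limit in Theorem 3 is $\sigma^2/2$ for heavy ball. It reaches its minimum, which is $N$ times smaller, exactly when
$$\theta\ge\theta^*=\frac{(N-1)\sigma^2}{2NS}.$$
For Bernoulli arrivals $\sigma^2=S$, so Nesterov's value $\theta=1$ always suffices. Burstier sources may need more.

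**3) Dependence on $\beta$:** The $O(1/K)$ gap of [1, Theorem 2] is described there as independent of $\beta$. It cannot hold uniformly over $1-\beta=O(K^{-1/2})$, since Theorem 3 gives $K\cdot\mathrm{Gap}\to\infty$. This does not affect the statement for fixed $\beta$.

### 4.4 Proofs of the Main Theorems

Write $g=s-\nu$, $\eta=\lambda-\nu$ and $\xi=a-\lambda$, so that $\Delta q=-g+\xi+\eta+u$. Let
$$G(x)=\max_ix_i-\langle\nu,x\rangle\asymp\|x_\perp\|.$$
Without an argument, $G$ means $G(w)=\langle g,w\rangle$. Put
$$I=-\langle q_\perp,u\rangle=\|u\|\,\|q\|_1/N\ge0.$$
Steps 1 and 2 do not depend on how the rates $\lambda[t]$ are chosen.

*Step 1): An energy identity.* A *switch* is a slot with $s^+\ne s$. Define its speed, overshoot and rounding error by
$$J=\langle\Delta s,q^+\rangle,\qquad D=\langle\Delta s,w^+\rangle,\qquad R=D-J/2.$$
All three vanish in other slots. Since $\langle\Delta s,w\rangle\le0$, (2) gives $0\le D\le J+C$. Also $J=\Delta\langle g,q\rangle-\langle g,\Delta q\rangle$. Telescoping and using $J\ge-C$, we obtain on every path
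$$\sum_{t<T}\big(|J[t]|+|R[t]|\big)\le C\big(T+\|q_\perp[0]\|\big).\tag{3}$$
In particular, $\bar{\mathbb E}|J|+\bar{\mathbb E}|R|\le C$. Define the energy
$$\mathcal E=\tfrac12\|q_\perp\|^2+G-\tfrac12\langle g,q\rangle+2\theta\langle\nu,q_\perp\rangle.$$
Up to an additive constant, it is comparable to $1+\|q_\perp\|^2+\|w_\perp\|$.

**Lemma 2.** *We have*
$$\Delta\mathcal E=B+R-\gamma G-I+\langle q_\perp,\xi+\eta\rangle,\tag{4}$$
*where $|B|\le C$ and $\mathbb E[B\mid\mathcal F_t]=\kappa+O\big(\gamma+\|\eta\|+\mathbb E[\|u\|\mid\mathcal F_t]\big)$.*

*Proof.* By (2),
$$\Delta G=D-\gamma G+\langle g,q\rangle+(1+\theta\beta)\langle g,\Delta q\rangle.$$
Expanding the other three terms gives (4) with
$$B=\tfrac12\|\Delta q_\perp\|^2+(\tfrac12+\theta\beta)\langle g,\Delta q\rangle+2\theta\langle\nu,\Delta q_\perp\rangle.$$
Up to the stated error, its conditional mean is $\frac{N-1}{2N}\sigma^2-\theta(\|g\|^2+2\langle\nu,g\rangle)$. The last bracket equals $\|s\|^2-\|\nu\|^2=S$. ∎

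*Step 2): The mean rounding error.* The next proposition is the core of the argument. It is proved in Appendix A.

**Proposition 1.** *Consider a sequence of systems with $\bar{\mathbb E}\|\eta\|\to0$. Suppose there are integers $T\to\infty$ with*
$$T\le\tau,\qquad\bar{\mathbb E}\|q_\perp\|=o(T),\qquad\epsilon\le T^{-1/2},\qquad T^2\,\bar{\mathbb E}\|\Delta\eta\|\to0.\tag{5}$$
*Every subsequence has a further subsequence along which*
$$\pi=\lim_{L\to\infty}\lim\bar{\mathbb P}(\mathcal E\le L)$$
*exists, with $L$ integer, and $\bar{\mathbb E}R\to-\pi\kappa$. If $\kappa>0$, then $\pi=0$ and $\bar{\mathbb P}(s^+\ne s)\to0$.*

It suffices to prove the theorems along such subsequences.

*Step 3): Moment bounds.* Put $\tilde w=w-Kp^*\mathbf 1$ and $\tilde q=q-Vp^*\mathbf 1$. These also satisfy (2). Define
$$H(x)=\sum_i\int_0^{x_i}\big(\nu_i-\Lambda_i(p^*+y/K)\big)dy,\qquad f=G+H,$$
$$W=\tfrac12\|\tilde q\|^2+f(\tilde w-\tilde q).$$
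By the assumptions on the utilities, $H$ is convex, $H(x)\asymp\min(\|x\|^2/K,\|x\|)$, and $\nabla H$ is bounded and $C/K$-Lipschitz. Since $\nabla H(\tilde w)=-\eta$, writing $f$ for $f(\tilde w)$ we have
$$\|\eta\|^2\le Cf/K,\qquad|\langle\tilde w,\eta\rangle|\le Cf,\qquad\|\tilde w\|^2\le C(Kf+f^2).\tag{6}$$

**Lemma 3.** *In either regime,*
$$\epsilon\le C/V,\qquad\|f\|_{L^2}\le C\tau,\qquad\bar{\mathbb E}[W^+\|u\|]\le C\tau/V,$$
$$\|\tilde q\|_{L^2}+\|\Delta w\|_{L^2}\le C\sqrt\tau,\qquad\|\eta\|_{L^2}+\|\tilde w/K\|_{L^2}\le CV^{-1/2}.$$
*Moreover, $\bar{\mathbb E}q_i=p^*V+O(\sqrt V)$ and $\bar{\mathbb E}\|\Delta w\|\le CV$.*

*Proof.* The function $f(\cdot)$ is convex and Lipschitz, vanishes at zero, and has subgradient $s-\lambda$ at $\tilde w$. Since $\tilde w^+-\tilde q^+=\beta\tilde w+O(1)$,
$$f(\tilde w^+-\tilde q^+)\le\beta f+C\le f(\tilde w-\tilde q)+\langle s-\lambda,\tilde q\rangle-\gamma f+C.$$
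Add the increment of $\frac12\|\tilde q\|^2$ and use $\langle\tilde q,u\rangle=-p^*V\|u\|$. This gives
$$W^++\gamma f+p^*V\|u\|\le W+\langle\tilde q,\xi\rangle+C.\tag{7}$$
Averaging yields $\bar{\mathbb E}f\le C\tau$ and $\epsilon\le C/V$. Squaring before averaging yields
$$\bar{\mathbb E}\big[W^+(\gamma f+p^*V\|u\|)\big]\le C(1+\bar{\mathbb E}W).$$
Now $W^+\ge f(\beta\tilde w)-C\ge cf-C$. Hence $\bar{\mathbb E}f^2\le C\tau(1+\bar{\mathbb E}W)$, and (6) gives $\|\tilde w\|_{L^2}^2\le C\tau(K+\bar{\mathbb E}W)$.

Next expand $\bar{\mathbb E}\Delta\langle\tilde w,\tilde q\rangle=0$, using $\Delta w=\tilde q^+-\gamma\tilde w+O(1)$:
$$\bar{\mathbb E}\|\tilde q\|^2=\bar{\mathbb E}G-\bar{\mathbb E}\langle\tilde w,\eta+u\rangle+O\big((1+\gamma\|\tilde w\|_{L^2})\|\tilde q\|_{L^2}\big).\tag{8}$$
The same identity holds with $q_\perp,w_\perp$ in place of $\tilde q,\tilde w$. Since $W\le\|\tilde q\|^2+f+C$, Cauchy–Schwarz gives
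$$\bar{\mathbb E}W\le C\Big(\tau+V+\gamma\bar{\mathbb E}W+\sqrt{\tau\bar{\mathbb E}W/V}\Big).$$
As $V=O(\tau)$ and $\gamma\to0$, we get $\bar{\mathbb E}W\le C\tau$. The displayed bounds follow. Finally, (2) gives $\bar{\mathbb E}q=\gamma\bar{\mathbb E}w$ and $\|\Delta w\|\le\|q\|_1+\gamma\|w\|_1+C$, which imply the last two claims. ∎

*Step 4): Two reductions.* We first relate the gap to idling. Linearizing $\Lambda_i$ at $p^*$ and using Lemma 3,
$$\bar{\mathbb E}\eta_i=\frac{\bar{\mathbb E}\tilde w_i}{K\,U_i''(\nu_i)}+o(V^{-1/2}).$$
The numbers $\bar{\mathbb E}\tilde w_i/K$ agree to within $O(1/V)$, and $\sum_i\bar{\mathbb E}\eta_i=-\epsilon=O(1/V)$. Thus $\bar{\mathbb E}\eta=o(V^{-1/2})$. Taylor's formula gives
$$\mathrm{Gap}=p^*\epsilon+o(1/V).\tag{9}$$

We next remove $\langle q_\perp,\eta\rangle$ from (4). Let $\hat\eta$ be the projection of $\eta$ onto a fixed ball about zero, small enough that $|\langle w_\perp,\hat\eta\rangle|\le G/2$. Put $\hat{\mathcal E}=\mathcal E-\langle w_\perp,\hat\eta\rangle$. Since $\Delta w_\perp=q_\perp-\gamma w_\perp+O(1)$ and $\|\Delta\eta\|\le C\|\Delta w\|/K$,
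$$\Delta\hat{\mathcal E}=B+R-\gamma G-I+\langle q_\perp,\xi\rangle+Z,\tag{10}$$
$$|Z|\le C\Big(\|\eta\|(1+\gamma G)+\|q_\perp\|\mathbb 1\{\hat\eta\ne\eta\}+G^+\|\Delta w\|/K\Big).$$
By (6) and Lemma 3, $\bar{\mathbb P}(\hat\eta\ne\eta)\le\bar{\mathbb P}(f\ge cK)\le C/V^2$.

*Step 5): Proof of Theorem 2.* By Lemma 3, $T=\lceil\tau^{3/8}V^{1/4}\rceil$ satisfies (5). In an idle slot, $W^+\ge(p^*V)^2/2$ and $I\le C\sqrt{W^+}$. Therefore
$$\bar{\mathbb E}I+V\epsilon\le C\,\bar{\mathbb E}[W^+\|u\|]/V\le C\tau/V^2\to0.$$
With (9), this proves the claim about the gap.

Cauchy–Schwarz gives $\bar{\mathbb E}|Z|\le C(V^{-1/2}+\sqrt\tau/V)\to0$. Averaging (10) and applying Proposition 1,
$$\gamma\bar{\mathbb E}G\to(1-\pi)\kappa.$$
If $\kappa>0$, then $\pi=0$. If $\kappa<0$, then $G\ge0$ forces $\pi=1$. In all cases the limit is $\kappa_+$. Finally, $\|w_\perp\|_{L^2}\le C\tau$ and $\|\eta+u\|_{L^2}\to0$, so the projected form of (8) gives $\bar{\mathbb E}\|q_\perp\|^2=\bar{\mathbb E}G+o(\tau)$. ∎

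*Step 6): Proof of Theorem 3.* Choose $V\ll T\ll\min(\sqrt\tau,V^2)$. Lemma 3 gives (5).

We first show that $\gamma\bar{\mathbb E}f\to0$. A link that is unserved throughout $[0,T)$ collects $\nu_iT+o_P(T)$ packets, whereas $q_i[T]=O_P(V)$. So, with probability tending to one, every link has the largest weight at some time in this window. Since $\sum_{t<T}\|\Delta w[t]\|=O_P(TV)$,
$$\max_{t\le T}G[t]=O_P(TV).\tag{11}$$
In particular, $\gamma G=o_P(1)$.

Now sum $\Delta\|q\|_1=\langle\mathbf 1,\eta+\xi+u\rangle$ over $n=\lceil\sqrt K\rceil$ slots. Using $\bar{\mathbb E}\|\Delta\eta\|\le CV/K$ and $V^3\ll K$, we get
$$\bar{\mathbb E}|\langle\mathbf 1,\eta\rangle|\le C\big(V/n+n^{-1/2}+1/V+nV/K\big)=o(V^{-1/2}).$$
The prices $w_i/K$ agree to within $O_P(1/V)$, and the total demand is monotone with negative derivative at $p^*$. Hence $\tilde w/K=o_P(V^{-1/2})$, and $\gamma H(\tilde w)=o_P(1)$. As $\gamma f$ is bounded in $L^2$, it follows that $\gamma\bar{\mathbb E}f\to0$.

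Next we determine $\pi$. By (11) and the bounded increments of $q$, there is a constant $C_1$ such that $\max_{t\le T}\hat{\mathcal E}[t]\le C_1T^2$ with probability tending to one. Then (3) gives $\bar{\mathbb E}[|R|;\hat{\mathcal E}>C_1T^2]\to0$. Also
$$\bar{\mathbb E}[|Z|;\hat{\mathcal E}\le C_1T^2]\le C\big(V^{-1/2}+T/V^2+T^2/\tau\big)\to0.$$
By concavity,
$$\Delta\min(\hat{\mathcal E},C_1T^2)\le\mathbb 1\{\hat{\mathcal E}\le C_1T^2\}\,\Delta\hat{\mathcal E}.$$
Averaging and using (10) yields $0\le(1-\pi)\kappa$. As in Step 5, $\pi=1$ when $\kappa<0$, and $\kappa+\bar{\mathbb E}R\to\kappa_+$ in all cases.

Finally, add the increment of $\langle\mathbf 1,\tilde q\rangle^2/(2N)$ to (4) and average:
$$p^*V\epsilon=\frac{\sigma^2}{2N}+\kappa+\bar{\mathbb E}R-\gamma\bar{\mathbb E}G+\bar{\mathbb E}\langle\tilde q,\eta\rangle+o(1).$$
From $\bar{\mathbb E}\Delta H(\tilde w)=0$ we get $|\bar{\mathbb E}\langle\Delta w,\eta\rangle|\le C\|\Delta w\|_{L^2}^2/K\le C/V$. Since $\tilde q=\Delta w+\gamma\tilde w+O(1)$, (6) now gives $\bar{\mathbb E}\langle\tilde q,\eta\rangle\to0$. The theorem follows from (9). ∎

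*Step 7): Proof of Theorem 1.* The mean queue length is given by Lemma 3. Steps 5 and 6 show that $\pi=1$ along every subsequence considered when $\kappa<0$, which is part 1. Part 2 is the last assertion of Proposition 1. ∎

## 5. EXTENSION TO INELASTIC TRAFFIC

Remove the congestion controller and fix the rates at $\lambda=\nu-(\epsilon/N)\mathbf 1$, where $\nu$ is any positive probability vector. The load is $1-\epsilon$. For ordinary MaxWeight, $\epsilon\bar{\mathbb E}\|q\|_1\to\sigma^2/2$, which is the value for a single pooled queue and is optimal [10].

**Theorem 4 (Heavy traffic).** *If $\epsilon\to0$ and $0<1-\beta=o(\epsilon^2)$, then*
$$\epsilon\,\bar{\mathbb E}\|q\|_1\to\frac{\sigma^2}{2}+N\kappa_+.$$
*Thus the scheduler is heavy-traffic optimal exactly when $\theta\ge\theta^*$. Heavy ball is worse than optimal by the factor $N$.*

*Proof.* We first check that the averages are finite. Let $f_0(x)=\max_ix_i-\langle\lambda,x\rangle$ and $W_0=\frac12\|q\|^2+f_0(w-q)$. We have $f_0(w)\ge\epsilon\max_iw_i$ and $w\ge q\ge0$. So the calculation giving (7) yields
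$$W_0^+\le W_0-c'\sqrt{W_0}+\langle q,\xi\rangle+C',$$
with constants depending on $\epsilon$ and $\beta$. Taking $k$-th powers gives $\mathbb E\Delta(W_0^k)\le-c_k\mathbb EW_0^{k-1/2}+C_k$. Hence all time-averaged moments are finite, shift invariance applies, and the idle fraction is $\epsilon$.

Now repeat the proof of Lemma 3 with $W=\frac12\|q_\perp\|^2+G(w-q)$. Since $\eta_\perp=0$,
$$W^++\gamma G+I\le W+\langle q_\perp,\xi\rangle+C.$$
Thus $\gamma\bar{\mathbb E}G+\bar{\mathbb E}I\le C$ and $\bar{\mathbb E}G^2\le C\tau(1+\bar{\mathbb E}W)$. Because $\langle w_\perp,u\rangle\ge0$, the projected form of (8) gives $\bar{\mathbb E}W\le C\tau$. So $\gamma G$ is bounded in $L^2$.

The drift of $\frac12\|q\|_1^2$ gives
$$\epsilon\bar{\mathbb E}\|q\|_1=\sigma^2/2+N\bar{\mathbb E}I+o(1).$$
In particular, $\bar{\mathbb E}\|q\|_1+\bar{\mathbb E}\|\Delta w\|\le C/\epsilon$. Choose $1/\epsilon\ll T\ll\min(\sqrt\tau,\epsilon^{-2})$, so that (5) holds. The argument for (11) gives $G=O_P(T/\epsilon)=o_P(\tau)$, whence $\gamma\bar{\mathbb E}G\to0$. Averaging (4) now gives $\bar{\mathbb E}I\to(1-\pi)\kappa$. This limit is nonnegative, and $\pi=0$ when $\kappa>0$, so it equals $\kappa_+$. ∎

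## 6. NUMERICAL EXAMPLES

Take four identical links, as in the first experiment of [1]. Suppose each source rounds its target rate at random to a neighboring multiple of $b$, preserving the mean. Then $S=3/4$ and $\sigma^2=b-1/4$. Table 1 evaluates Theorem 3; its entries are exact limits, not simulation results.

**Table 1: The limit of $K(1-\beta)\,\mathrm{Gap}$ under extreme momentum.**

| Batch size $b$ | $\theta^*$ | Heavy ball | Nesterov | Any $\theta\ge\theta^*$ |
|---|---|---|---|---|
| 1 | 3/8 | 12/32 | 3/32 | 3/32 |
| 2 | 7/8 | 28/32 | 7/32 | 7/32 |
| 3 | 11/8 | 44/32 | 20/32 | 11/32 |

At the tuning $1-\beta=K^{-1/2}$, the Nesterovian queue differences are stochastically bounded for batches of two. For batches of three, $\bar{\mathbb E}\|q_\perp\|^2\sim\frac9{32}\sqrt K$.

## 7. CONCLUSION

On a shared non-fading channel with momentum near one, Nesterov's correction offsets a fixed amount of arrival variance. This yields a sharp threshold, exact performance constants, and a separation from heavy ball by a factor of up to $N$. We have not treated fading, multi-hop routing, the crossover $1-\beta\asymp K^{-2/3}$, or tightness at $\kappa=0$.

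## 8. REFERENCES

[1] J. Liu, "Achieving low-delay and fast-convergence in stochastic network optimization: A Nesterovian approach," *Proc. ACM SIGMETRICS*, 2016.

[2] J. Liu, A. Eryilmaz, N. B. Shroff, and E. S. Bentley, "Heavy-ball: A new approach to tame delay and convergence in wireless network optimization," *Proc. IEEE INFOCOM*, 2016.

[3] K. Yuan, B. Ying, and A. H. Sayed, "On the influence of momentum acceleration on online learning," *J. Mach. Learn. Res.*, vol. 17, 2016.

[4] I. Gitman, H. Lang, P. Zhang, and L. Xiao, "Understanding the role of momentum in stochastic gradient methods," *Proc. NeurIPS*, 2019.

[5] T. Chen, Q. Ling, and G. B. Giannakis, "Learn-and-adapt stochastic dual gradients for network resource allocation," arXiv:1703.01673.

[6] B. Shi, S. S. Du, M. I. Jordan, and W. J. Su, "Understanding the acceleration phenomenon via high-resolution differential equations," *Math. Program.*, vol. 195, 2022.

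[7] H. Attouch, P.-E. Maingé, and P. Redont, "A second-order differential system with Hessian-driven damping; application to non-elastic shock laws," *Differ. Equ. Appl.*, vol. 4, 2012.

[8] J.-N. Wang, Z. Huang, K. Li, Z. Wang, and L. Wu, "Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency," arXiv:2609.02728.

[9] A. L. Stolyar, "MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic," *Ann. Appl. Probab.*, vol. 14, 2004.

[10] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Systems*, vol. 72, 2012.

[11] R. Singh and A. Stolyar, "MaxWeight scheduling: Asymptotic behavior of unscaled queue-differentials in heavy traffic," arXiv:1502.03793.

[12] R. Farrell and O. Feely, "Bounding the integrator outputs of second-order sigma-delta modulators," *IEEE Trans. Circuits Syst. II*, vol. 45, 1998.

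[13] Ö. Yılmaz, "Stability analysis for several second-order sigma-delta methods of coarse quantization of bandlimited functions," *Constr. Approx.*, vol. 18, 2002.

[14] F. Paganini, "A global stability result in network flow control," *Systems Control Lett.*, vol. 46, 2002.

[15] J. Lamperti, "Criteria for stochastic processes II: Passage-time moments," *J. Math. Anal. Appl.*, vol. 7, 1963.

[16] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.

## APPENDIX

## A. PROOF OF PROPOSITION 1

We show that rounding errors cancel at fast switches, and that slow switches are rare at high energy. Only low-energy states then contribute to $\bar{\mathbb E}R$.

### A.1 Frozen Systems

A *frozen system* starts from an arbitrary state with integer queues and uses the scheduler and (2). Its rates $\lambda$ are constant, with $\|\lambda-\nu\|_1\le\frac12\min_i\nu_i$. Its queues either obey (1) or are *free*, meaning that $u\equiv0$ and negative values are allowed. Relations (3) and (4) still hold. All estimates below are uniform over frozen systems. We use three tools.

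**One-way rule.** For two links, $d=w_j-w_i$ and $r=q_j-q_i$ satisfy
$$d^+=\beta d+r+O(1),\qquad r^+=r+O(1).\tag{12}$$
While $r$ exceeds a large constant, $d\ge0$ implies $d^+>0$, and $d\le0$ implies $d^+\ge d+r/2$.

**Shadow system.** Given a link $j$ and a time $t_0$, the shadow system uses the same arrivals but never serves $j$ from $t_0$ onward. Its state agrees with the true state up to and including the first slot in which $j$ is truly served. Its other links are measurable with respect to the $\sigma$-field $\mathcal G$ generated by $\mathcal F_{t_0}$ and their own arrivals.

**Smoothing.** After $n$ slots, where $\gamma n\le C$, the shadow weight of $j$ is its $\mathcal G$-conditional mean plus $\sum_{k=1}^nc_k\xi_j[t_0+n-k]$. The coefficients are deterministic, with $c_k\asymp k$, and $\operatorname{Var}\xi_j\ge c$.

For independent centered summands $X_k$ of total variance $v$, the Berry–Esseen theorem [16, XVI.5] bounds the Kolmogorov distance from the matching normal law by $Cv^{-3/2}\sum_k\mathbb E|X_k|^3$. So, given $\mathcal G$, the shadow weight is within distance $Cn^{-1/2}$ of a normal law of variance $\asymp n^3$. In particular,
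$$\mathbb P(\text{it lies in a given interval of length }y\mid\mathcal G)\le Cyn^{-3/2}\qquad(y\ge n).\tag{13}$$

### A.2 Fast Switches

Let $\rho(x)=\min(1,(x-1)_+)$.

**Lemma 4.** *In a frozen system, for $T\le\tau$ and $M$ larger than a constant,*
$$\Big|\mathbb E\sum_{t<T}R[t]\,\rho(J[t]/M)\Big|\le C\big(M^{-0.15}T+\|q_\perp[0]\|\big).$$

*Proof.* By (3), we may assume $\|q_\perp[0]\|\le T$. Write $\rho(x/M)=\sum_m\varphi_m(x)$ over $m=M,2M,4M,\dots$, where $\varphi_m(x)=\rho(x/m)-\rho(x/(2m))$. This function is supported on $[m,4m]$ and is $1/m$-Lipschitz. Only $m\le CT$ contribute, so $\gamma m\le C$.

Fix $m$ and consider switches from $i$ to $j$, with $d,r$ as in (12). Cut time into blocks of length $\ell=\lceil m^{0.8}\rceil$, the last possibly shorter. The first block contains at most one relevant switch, and only if $m\le C\|q_\perp[0]\|$. Summed over $m$, first blocks contribute $O(\|q_\perp[0]\|)$.

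A later block $[t_0+\ell,t_0+2\ell)$ can contribute only if
$$r_0:=r[t_0]\in[m/2,5m]\qquad\text{and}\qquad|d[t_0]|\le C_1m\ell.$$
Call such a block *live*. After its $t_0$, we have $r\ge m/4$ for $cm$ slots. During this time, $d$ rises by at least $m/8$ per slot until it exceeds $C_1m\ell$, and then stays above that level. So there are at most $CT/m$ live blocks. It suffices to show that each contributes $O(m^{0.85})$ in conditional expectation.

Use the shadow system for $(j,t_0)$ and condition on $\mathcal G$. For $t$ in the block, define the shadow quantities
$$X_t=d[t+1],\qquad b_t=\max_{k\ne j}w_k[t+1]-w_i[t+1]\ge0.$$
If the true system serves $i$ at $t$, the one-way rule shows that it has not served $j$ since $t_0$. So only slots in which the shadow serves $i$ matter. For such a slot, $\beta d[t]=X_t-r_0+O(\ell)$ in the shadow, and the same rule gives
$$\{b_t<X_t<r_0-C\ell\}\subseteq\{\text{switch from }i\text{ to }j\text{ at }t\}\subseteq\{b_t\le X_t\le r_0+C\ell\}.$$
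At this switch, $R\,\varphi_m(J)=(X_t-r_0/2)\varphi_m(r_0)+O(\ell)$.

For a large constant $C_2$, at most one such slot has $b_t>C_2\ell$. Indeed, a third link then overtakes $i$ fast enough to stay ahead for the rest of the block. By (13), this exceptional slot contributes $O(m^2\ell^{-3/2})=O(m^{0.8})$.

For any other slot, (13) shows that the contribution is
$$\varphi_m(r_0)\,\mathbb E\big[(X_t-r_0/2)\mathbb 1\{0\le X_t\le r_0\}\mid\mathcal G\big]+O(m\ell^{-1/2}).$$
The function of $X_t$ here has total variation $O(m)$ and integral zero. Replacing $X_t$ by its normal approximation costs $O(m\ell^{-1/2})$. The normal density is $C\ell^{-3}$-Lipschitz, so the remaining expectation is $O(m^3\ell^{-3})$. Each slot thus contributes $O(m^{0.6})$.

By (12), $\mathbb E[X_t\mid\mathcal G]$ passes through $[-m^{1.25},m^{1.25}]$ at most once, taking $O(m^{0.25})$ slots. At all other times, Hoeffding's inequality bounds the switching probability by $Ce^{-cm^{0.1}}$. The block contributes $O(m^{0.85})$, as required. Summing $CTm^{-0.15}$ over $m$ and over pairs proves the lemma. ∎

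### A.3 Slow Switches

Define the distance between links $i,j$ as $|w_i-w_j|+|q_i-q_j|$. We first show that a proper group of links is unlikely to be close together after holding the channel for a long time.

**Lemma 5.** *In a frozen system, let $2\le|F|<N$ and $3n\le t\le\tau$. The following conditions hold together with probability at most $Cn^{-0.3}$:*

- *All distances within $F$ at time $t$ are at most $\sqrt n$.*
- *The last slot $t_0\le t$ serving a link outside $F$ satisfies $n\le t-t_0<2n$.*
- *At most $n^{0.6}$ slots of $[t-2n,t]$ are idle.*

*Proof.* We may assume $n$ is large. Let $x$ be the restriction of $q$ to $F$, minus its average over $F$. Define a positive probability vector on $F$ by
$$\hat\lambda_i=\lambda_i+\frac{1-\sum_{k\in F}\lambda_k}{|F|}.$$
Extend both vectors by zero, and put
$$Y^2=n+\tfrac12\|x\|^2+\max_{i\in F}w_i-\langle\hat\lambda,w\rangle,\qquad\zeta=\frac{\langle x,\xi\rangle}{2Y}.$$
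The $\zeta[\cdot]$ are bounded martingale differences. By Azuma's inequality, outside an event of probability $Cn^2e^{-cn^{0.2}}$, the sums of $\zeta$ and of each $\xi_i$ over all subintervals of $[t-3n,t]$ are at most $n^{0.6}$ in absolute value. Assume this and the three conditions.

*The group was already close at $t_0+1$.* When a link of $F$ is served, bound the next maximum weight below by the next weight of that link. The terms $\pm\langle s-\hat\lambda,q\rangle$ cancel, and (2) gives
$$(Y^+)^2\ge\beta Y^2+\langle x,\xi+u\rangle-C.$$
Using $\sqrt{1+z}\ge1+z/2-z^2$ for small $z$, we obtain
$$Y^+\ge\beta Y+\zeta-C\|u\|-Cn^{-1/2}.$$
Iterate from $t_0+1$ to $t$, summing the $\zeta$ terms by parts. Since $Y[t]\le C\sqrt n$ and $\beta^{2n}\ge c$, we get $Y[t_0+1]\le Cn^{0.6}$. Thus, at time $t_0+1$,
$$|q_i-q_j|\le Cn^{0.6},\qquad|w_i-w_j|\le C_1n^{1.2}\qquad(i,j\in F).\tag{14}$$

*Before $t_0$, the group was unserved for a long time.* Let $k$ be the link served at $t_0$. Let $\bar d,\bar r$ be the averages of $w_i-w_k$ and $q_i-q_k$ over $i\in F$. Then $\bar d[t_0]\le0$ and $\bar d[t]\ge-\sqrt n$. In between, $k$ is unserved while $F$ is offered more service than its arrival rate. Hence
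$$\bar r[t_0+l]\le\bar r[t_0]-cl+Cn^{0.6}.$$
Summing (12), with discount factors between $c$ and $1$, forces $\bar r[t_0]\ge cn$.

By (14) and bounded increments, there is $c_1\in(0,1)$ such that $q_i-q_k\ge cn$ on $[t_0-c_1n,t_0]$ for every $i\in F$. By the one-way rule, no link of $F$ is served in this interval, and $w_i\le w_k$ throughout it.

*Unserved links are unlikely to satisfy (14).* Fix distinct $i,j\in F$. One of $O(1)$ deterministic times $t_1$ satisfies $c_1n/2\le t_0-t_1\le c_1n$. Take a union bound over $t_1$ and $k$, and use the shadow system for $(j,t_1)$. It agrees with the true system through time $t_0+1$.

Let $t^*$ be the first time in $[t_1+c_1n/4,t]$ at which $w_i-w_k\ge-C_1n^{1.2}$ in the shadow. This time is $\mathcal G$-measurable. A link of $F$ is served at $t_0+1$, so (14) gives $t^*\le t_0+1$. The one-way rule gives $t_0+1-t^*\le Cn^{0.2}$. Running (12) backward from (14), we find $|w_j-w_i|\le Cn^{1.2}$ at time $t^*$. By (13), this has conditional probability at most $Cn^{-0.3}$. ∎

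Let $\Gamma_\alpha$ be the event that $[0,T]$ has at most $T^{0.55}$ idle slots and $\max_{t\le T}\|q_\perp[t]\|\le\alpha T$.

**Lemma 6.** *For all $M,\delta>0$ there are $L,\alpha,T_0>0$ such that every frozen system with $T_0\le T\le\tau$ satisfies*
$$\mathbb E\big[\#\{t<T:\ s^+\ne s,\ J\le M,\ \mathcal E>L\};\ \Gamma_\alpha\big]\le\delta T.$$

*Proof.* By (12), the two links in such a switch are within distance $M_1=3M+C$. Fix a large $n_*$. For $l=1,\dots,N-1$, choose a power of two $n_l\ge\max(n_*,4M_l^2)$ and put $M_{l+1}=n_l^3$. Choose $L$ so that $\mathcal E>L$ forces some link to be farther than $M_N$ from the served link $i$.

At a counted slot $t$, some interval $(M_l,M_{l+1}]$ contains no link's distance from $i$. Let $F$ consist of the links within $M_l$ of $i$. Then $2\le|F|<N$, and distances within $F$ are at most $\sqrt{n_l}$. There are three cases.

*Some $k\notin F$ was served in the last $n_l$ slots.* Then (12) gives $|w_i-w_k|\le Cn_l(|q_i-q_k|+n_l)$ at time $t$. Their distance exceeds $n_l^3$, so $|q_i-q_k|\ge cn_l^2$. The one-way rule shows that $q_i>q_k$, and that $k$ is unserved for the next $cn_l^2$ slots. For each $l,i,k$, this case therefore accounts for at most $C(T/n_l+n_l)$ slots.

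*No link outside $F$ was served in $[2t/3,t]$.* Except with probability $o(1)$, all noise sums over subintervals of $[0,T]$ are at most $T^{0.6}$ in absolute value. On $\Gamma_\alpha$, an outside queue then gains at least $ct-CT^{0.6}$ on the average queue of $F$. Hence $t\le C(\alpha T+T^{0.6})$.

*Neither case holds.* Then the last outside service occurred between $n$ and $2n-1$ slots earlier, for a power of two $n\ge n_l$ with $3n\le t$. On $\Gamma_\alpha$, the idle condition of Lemma 5 fails for at most $Cn^{0.4}T^{0.55}$ values of $t$. Summed over $n$, this is $O(T^{0.95})$. By Lemma 5, the remaining slots have expected number at most $Cn_*^{-0.3}T$.

The total is at most $C(n_*^{-0.3}+\alpha)T+o(T)$. Take $n_*$ large and $\alpha$ small. ∎

### A.4 Completing the Proof

*Step 1): High energies contribute nothing.* Starting from a slot of the actual system, couple its next $T+1$ arrival vectors with those of the frozen system having the current rates. The probability that these rates are inadmissible, or that the coupling fails, is at most $C\bar{\mathbb E}\|\eta\|+CT^2\bar{\mathbb E}\|\Delta\eta\|\to0$. By (3) and (5), failure changes the expected sums below by $o(T)$.

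Also $\bar{\mathbb P}(\Gamma_\alpha)\to1$ by (5) and Markov's inequality. For the maximum in $\Gamma_\alpha$, note that one value above $\alpha T$ forces $c\alpha T$ values above $\alpha T/2$. Lemmas 4 and 6 therefore give
$$\limsup\big|\bar{\mathbb E}[R\rho(J/M)]\big|\le CM^{-0.15},$$
$$\lim_{L\to\infty}\limsup\bar{\mathbb P}(s^+\ne s,\ J\le M,\ \mathcal E>L)=0.\tag{15}$$

Pass to a subsequence on which $\bar{\mathbb P}(\mathcal E\le L)$ and $\bar{\mathbb E}[|R|;\mathcal E\le L]$ converge for every integer $L$. These limits are increasing and bounded in $L$. Thus $\pi$ exists, and
$$\omega(L):=\sup_{L'}\limsup\bar{\mathbb E}[1+|R|;\ L<\mathcal E\le L']\to0\qquad(L\to\infty).$$
Writing $\rho=\rho(J/M)$, we have
$$\bar{\mathbb E}[R;\mathcal E>L]=\bar{\mathbb E}[R\rho]-\bar{\mathbb E}[R\rho;\mathcal E\le L]+\bar{\mathbb E}[R(1-\rho);\mathcal E>L].$$
For large $M$, $J>M$ implies $\mathcal E>cM^2$, so the middle term is asymptotically at most $\omega(cM^2)$ in absolute value. The last term is controlled by (15) with $2M$ in place of $M$. Letting $L\to\infty$ and then $M\to\infty$,
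$$\lim_{L\to\infty}\limsup\big|\bar{\mathbb E}[R;\mathcal E>L]\big|=0.\tag{16}$$

*Step 2): Low energies balance.* Let $\psi_L$ be smooth, with $0\le\psi_L'\le1$, $\psi_L'=1$ below $L$, $\psi_L'=0$ above $2L$, and $|\psi_L''|\le C/L$. We have $|\Delta\mathcal E|\le C(1+\|q_\perp\|)+\gamma G$. So, for large $L$ and then small $\gamma$, the second-order Taylor remainder of $\Delta\psi_L(\mathcal E)$ is bounded by $C$ and vanishes unless $L/2<\mathcal E\le4L$.

For any adapted processes $0\le\chi\le1$, Lemma 2 now gives
$$\limsup\Big|\bar{\mathbb E}[\chi\,\Delta\psi_L(\mathcal E)]-\bar{\mathbb E}[\chi(\kappa+R);\mathcal E\le L]\Big|\le C\omega(L/2).\tag{17}$$
For $\chi=1$, the first average is zero. Together with (16), this proves $\bar{\mathbb E}R\to-\pi\kappa$.

*Step 3): If $\kappa>0$, then $\pi=0$.* Consider a free frozen system with rates $\nu$, started at a large energy $h$, with $\gamma\le1/h$. Run it for $T_h=\lceil h^{0.6}\rceil$ slots. Until its energy leaves $[h/2,2h]$, the martingale part of (4) has variance $O(h^{1.6})$. By (3), the other terms sum to $O(h^{0.6})$. Doob's inequality shows that it leaves this interval with probability $O(h^{-0.4})$.

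Lemmas 4 and 6, with (3), therefore give $\mathbb E\sum_{t<T_h}R[t]=o(T_h)$ as $h\to\infty$, uniformly in the initial state. Choose $L_1$ so that
$$\mathbb E\sum_{t<T_h}(\kappa+R[t])\ge\kappa T_h/2\qquad(h>L_1).\tag{18}$$

Fix $L_2>L_1$ and scan the actual process. At a slot not yet covered, start a *long block* of length $T_h$ if its energy $h$ lies in $(L_1,L_2]$. Start a one-slot block if $h>L_2$. Let $\chi$ indicate covered slots. Every completed maximal run of blocks begins above $L_1$ and ends at or below $L_1$. Since $\psi_L(\mathcal E)$ is bounded and nondecreasing in $\mathcal E$,
$$\bar{\mathbb E}[\chi\,\Delta\psi_L(\mathcal E)]\le0.$$

Long blocks have bounded length and stay in $\{\mathcal E\le L\}$ when $L$ is large. Over bounded windows, the actual process can be coupled to the free system with rates $\nu$, with averaged failure probability $O(\bar{\mathbb E}\|\eta\|+\epsilon)\to0$. So (18) applies to long blocks with a vanishing averaged error. They cover every slot with energy in $(L_1,L_2]$. One-slot blocks contribute at least $-\omega(L_2)$ in the limit. Hence (17) gives
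$$\frac\kappa2\limsup\bar{\mathbb P}(L_1<\mathcal E\le L_2)\le\omega(L_2)+C\omega(L/2).$$
Let $L\to\infty$ and then $L_2\to\infty$. The left side is nondecreasing in $L_2$, so it is zero for every $L_2$.

It remains to exclude mass below $L_1$. From any state, the free system has $q_1\ne q_2$ after one slot with probability at least $c$. Say $q_1>q_2$. With probability at least $c^n$, the next $n$ slots all have $a_1\ge1$ and $a_2=0$. On this event, $d=w_1-w_2$ satisfies $d^+\ge\beta d+1$.

Choose $n$ large in terms of $L_1$. For small $\gamma$, a state with $\mathcal E\le L_1$ is then carried into $(L_1,L_2]$, for a suitable fixed $L_2$. By the same coupling,
$$c^{n+1}\,\bar{\mathbb P}(\mathcal E\le L_1)\le\bar{\mathbb P}(L_1<\mathcal E\le L_2)+o(1)\to0.$$
Thus $\pi=0$. Finally, (15) and $\bar{\mathbb P}(J>M)\le C/M$ show that $\bar{\mathbb P}(s^+\ne s)\to0$. ∎
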